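\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\nf}{{\downarrow}}
\newcommand{\val}[1]{[\![#1]\!]}

\begin{document}
\title{A Short Convergence Proof for Congruence Closure Modulo Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem behind Kim's procedure for congruence closure modulo the group axioms: the output of ground completion, together with the rewrite rules for groups, is convergent modulo associativity, and two ground terms are congruent exactly when they have the same normal form. The irreducible terms are the reduced words of a free product. They therefore form a model in which each term evaluates to its normal form, and no overlap with a group rule has to be examined. The proof allows finitely many uninterpreted and associative symbols. It covers every fair derivation, finite or infinite, in which only finitely many steps collapse a rule by another rule with the same left-hand side and a larger right-hand side. Such steps can always be avoided. This proviso is missing from the original statement, and an example shows that the theorem is false without it.
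\end{abstract}

\maketitle

\section{Introduction}
Congruence closure~\cite{DST80,NO80} is the standard method for deciding which ground equations follow from a finite set $E$ of ground equations. In~\cite{Kap97}, Kapur recast it as completion of flat equations, obtained by naming subterms with new constants. Associative-commutative symbols were added to this setting in~\cite{BTV03,Kap23}, and the latter paper also treats abelian groups.

In~\cite{Kim25}, Kim extended the method to the axioms $G$ of arbitrary groups, with product $f$, inverse $i$ and unit $1$. His procedure flattens $E$, gives each constant an inverse, and completes the resulting equations as in string rewriting. Its output $R$ may be infinite. His main result~\cite[Theorems~3.21 and~3.22]{Kim25} states that $R$, combined with the usual rules $R(G)$ for groups, is convergent modulo associativity and characterizes the consequences of $E\cup G$. The original proof, which is the only one we have seen, uses a proof ordering, a separate three-component termination measure, the convergence of $R(G)$ modulo associativity, and an analysis of five kinds of overlap between $R$ and $R(G)$.

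This paper proves the result with one term ordering and without that analysis. The idea can be seen on $E=\{f(a,a)\approx 1\}$, with one uninterpreted unary symbol $h$. The irreducible terms built from $f$ and constants form a group $H=\{1,a\}$. Let $Y$ be the set of irreducible terms headed by $h$. An irreducible term, such as $f(a,h(a),a,i(h(1)))$, is then just a reduced word of the free product of $H$ with the free group on $Y$. A description of this kind holds for every $E$, and it turns the set of irreducible terms into a model of $R\cup G$. Rewriting preserves values in this model, and an irreducible term is its own value. Hence a term can have only one normal form. The only fact needed from group theory is the normal form theorem for free products, whose short proof is included. No result of~\cite{Kim25} is assumed.

One correction to the statement is needed. The rule COLLAPSE of~\cite{Kim25} may remove a rule $l\to t$ by means of a rule $l\to r$ with $r$ \emph{larger} than $t$. Such \emph{upward} steps can always be avoided. Theorem~\ref{thm:main} covers every fair derivation with finitely many upward steps, and in particular every finite fair derivation. Section~\ref{sec:upward} gives a fair derivation with infinitely many upward steps for which both parts of the theorem fail.

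\section{Preliminaries}\label{sec:prelim}
Basic notions of rewriting are as in~\cite{BN98}, and the notation follows~\cite{Kim25}. Let $\Sigma$ be a finite set of function symbols of positive arity, let $\Sigma_A\subseteq\Sigma$ consist of the associative ones, and let $C_0\subseteq C$ be finite sets of constants. Fix $f\in\Sigma_A$, a unary symbol $i\in\Sigma$, and $1\in C_0$. Let $A$ be the set of associativity axioms for all symbols in $\Sigma_A$, and let
\[
G:=A\cup\{f(x,1)\approx x,\ f(1,x)\approx x,\ f(x,i(x))\approx 1,\ f(i(x),x)\approx 1\}.
\]
The system $R(G)$ consists of the following rules, each of which holds in every group:
\begin{gather*}
i(1)\to 1\qquad f(x,1)\to x\qquad f(1,x)\to x\qquad i(i(x))\to x\\
f(x,i(x))\to 1\qquad f(i(x),x)\to 1\qquad i(f(x,y))\to f(i(y),i(x)).
\end{gather*}

The set of ground terms over $\Sigma$ and $C$ is $T(\Sigma,C)$. \emph{Terms that are equal modulo $A$ are identified throughout.} Thus a symbol $g\in\Sigma_A$ takes two or more arguments, none of them headed by $g$. For a nonempty string $u$ of terms, $g(u)$ is the $g$-product of its letters; if $u$ has one letter, $g(u)$ is that letter. A \emph{context} $K$ is a ground term with one hole, and it is \emph{empty} if it is just the hole. An occurrence of $l$ in $K[l]$ is either a subterm or a block of consecutive arguments of an associative symbol. A rewrite step has the form $K[l]\to K[r]$, where $l\to r$ is a ground instance of a rule. This is rewriting modulo $A$, and it does not distinguish $R(G)$ from its set $gr(R(G))$ of ground instances. A \emph{conversion} is a finite sequence of steps taken in either direction.

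For a set $E$ of equations over $T(\Sigma,C_0)$, the \emph{congruence closure} $CC^G(E)$ is the least congruence on $T(\Sigma,C_0)$ containing $E$ and the ground instances of $G$. By Birkhoff's theorem, it consists of the equations over $T(\Sigma,C_0)$ that hold in all models of $E\cup G$.

Two classical lemmas are needed. The first is the form of Newman's lemma due to Winkler and Buchberger~\cite{WB86}.

\begin{lem}\label{lem:newman}
Let $\to$ be contained in a well-founded order $>$. Suppose that whenever $t_1\leftarrow t\to t_2$, some conversion between $t_1$ and $t_2$ uses only elements below $t$. Then each element has exactly one normal form.
\end{lem}
\begin{proof}
By induction, each element below $t$ has exactly one normal form, and this normal form is constant along conversions below $t$. So all one-step reducts of $t$ have the same normal form.
\end{proof}

The second is the normal form theorem for the free product of a group and a free group~\cite[Chapter~IV.1]{LS77}. Let $H$ be a group, $Y$ a set, and $Y^{-1}$ a copy of $Y$, all three disjoint. A string over $(H\setminus\{1\})\cup Y\cup Y^{-1}$ is \emph{reduced} if it has no two adjacent letters from $H$ and no factor $yy^{-1}$ or $y^{-1}y$ with $y\in Y$. The empty string is denoted by $\lambda$.

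\begin{lem}\label{lem:free}
The reduced strings form a group in which $H$ is a subgroup (with $1$ read as $\lambda$), $y^{-1}$ is the inverse of $y$, and each string is the product of its letters.
\end{lem}
\begin{proof}
On strings over $H\cup Y\cup Y^{-1}$, take the length-reducing rules $1\to\lambda$, $yy^{-1}\to\lambda$, $y^{-1}y\to\lambda$, and $ab\to a\cdot b$ for $a,b\in H$. The irreducible strings are the reduced ones. The overlaps are $1a$, $a1$, $abc$ (with $a,b,c\in H$), $yy^{-1}y$ and $y^{-1}yy^{-1}$. Whichever step is taken first, they reduce to $a$, $a$, $a\cdot b\cdot c$, $y$ and $y^{-1}$, respectively. By Lemma~\ref{lem:newman} normal forms are unique, so concatenation followed by normalization is associative. Its unit is $\lambda$, and every letter is invertible.
\end{proof}

\section{Congruence Closure Modulo Groups}\label{sec:main}
Fix a finite set $E$ of equations over $T(\Sigma,C_0)$.

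\subsection{Ground Completion of Flat Equations}
This subsection recalls the procedure of~\cite{Kim25}. A term is \emph{flat} if it is a constant or a function symbol applied to constants. An equation is an unordered pair of terms. It is \emph{flat} if its sides are flat and either one side is a constant or both have the same head in $\Sigma_A$.

\medskip\noindent{\bf Phase I.}
Normalize $E$ by $R(G)$ and drop trivial equations. Make the equations flat by repeatedly replacing a subterm $t$ by a new constant $c$ and adding $t\approx c$.

\medskip\noindent{\bf Phase II.}
For each constant $c\neq1$ that occurs in no equation of the form $i(c')\approx c''$, add $i(c)\approx d$ with a new constant $d$. Next, for each equation $i(c)\approx d$, add $i(d)\approx c$, $f(cd)\approx1$ and $f(dc)\approx1$. Finally add $i(1)\approx1$, and add $f(c1)\approx c$ and $f(1c)\approx c$ for each constant $c$.

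\medskip
Let $S(E)$ be the result, and let $C$ consist of $C_0$ and the new constants. By construction, for every $c\in C$ there is a constant $\bar c\in C$ such that $S(E)$ contains
\begin{equation}\label{eq:seed}
i(c)\approx\bar c,\qquad f(c\bar c)\approx1,\qquad f(\bar cc)\approx1,\qquad f(c1)\approx c,\qquad f(1c)\approx c.
\end{equation}

\begin{lem}\label{lem:conservative}
An equation over $T(\Sigma,C_0)$ belongs to $CC^G(E)$ iff it holds in all models of $S(E)\cup G$.
\end{lem}
\begin{proof}
In the presence of $G$, each operation above either preserves the class of models or names a term by a new constant. So the models of $E\cup G$ are exactly the reducts of the models of $S(E)\cup G$.
\end{proof}

Let $\succ$ be any total order on $C$ with least element $1$. Extend it to flat terms by placing the nonconstant ones above the constants, and by setting $g(u)\succ g(v)$ if $g\in\Sigma_A$ and $u$ exceeds $v$ in the length-lexicographic order on $C^*$. The sides of a flat equation are then equal or comparable.

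\medskip\noindent{\bf Phase III.}
Starting from $S_0=S(E)$, form a finite or infinite \emph{derivation} $S_0\vdash S_1\vdash\cdots$ by the following rules.
\begin{itemize}
\item DEDUCE adds $g(u_1t)\approx g(su_3)$, given equations $g(u_1u_2)\approx s$ and $g(u_2u_3)\approx t$, which may coincide. Here $g\in\Sigma_A$, $g(u_1u_2)\succ s$, $g(u_2u_3)\succ t$, and $u_1,u_2,u_3$ are nonempty.
\item DELETE removes an equation $s\approx s$.
\end{itemize}
The other three rules \emph{replace} an equation $K[l]\approx t$ by $K[r]\approx t$, given another equation $l\approx r$ with $l\succ r$, which is kept.
\begin{itemize}
\item SIMPLIFY requires that the head of $l$ is in $\Sigma_A$, and that $t\succ r$ if $K$ is empty.
\item COLLAPSE requires that $l$ is a constant or has its head outside $\Sigma_A$, and that $K[l]\succ t$.
\item COMPOSE requires that $K$ is empty, $l$ is a constant, and $t\succ l$.
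\end{itemize}
Each rule produces only flat equations that follow from its premises and $A$. Hence every state $S_j$ follows from $S(E)\cup A$.

\begin{defi}\label{def:fair}
An \emph{inference} is an instance of one of the five rules. A derivation is \emph{fair} if each inference that is enabled in all states from some point on is carried out at some stage. The equations lying in all states from some point on form the set $S_\infty(E)$. Orienting its nontrivial equations by $\succ$ gives the rewrite system $S_\infty^\succ(E)$. A COLLAPSE step is \emph{upward} if $K$ is empty and $r\succ t$.
\end{defi}

Every replacement that is not upward satisfies
\begin{equation}\label{eq:down}
K\text{ is nonempty}\qquad\text{or}\qquad t\succ r.
\end{equation}
Fairness never forces an upward step: exchanging its two premises gives a COLLAPSE step that is not upward and removes one of them.

\subsection{Termination and Confluence of the Completed Equations}
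For the rest of this section, fix a fair derivation with finitely many upward steps, and put
\[
R:=S_\infty^\succ(E),\qquad P:=R\cup gr(R(G)).
\]

\begin{lem}\label{lem:order}
There is a well-founded order $>$ on $T(\Sigma,C)$ that is closed under contexts, contains $\succ$ and $gr(R(G))$, and satisfies $K[t]>t$ for nonempty $K$. In particular, $P$ terminates.
\end{lem}
\begin{proof}
For $c\in C$, $g\in\Sigma_A$ and $h\in\Sigma\setminus(\Sigma_A\cup\{i\})$, define
\begin{align*}
w(c)&=2, & w(g(t_1,\dots,t_n))&=w(t_1)+\dots+w(t_n),\\
w(i(t))&=w(t)^2, & w(h(t_1,\dots,t_n))&=1+w(t_1)+\dots+w(t_n).
\end{align*}
Let $\ell(t)\in C^*$ be the string of leaves of $t$, read from left to right. Both $w$ and $\ell$ respect $A$. Compare terms first by $w$, and then length-lexicographically by $\ell$. This order is well-founded. It is closed under contexts, because $w(K[t])$ is a strictly increasing function of $w(t)$ and $\ell(K[t])$ is $\ell(t)$ between two fixed strings. Since all weights are at least $2$, we have $w(K[t])>w(t)$ for nonempty $K$.

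The order contains $\succ$, because a nonconstant term has weight above $2$ and a flat term $g(u)$ has weight $2|u|$ and leaves $u$. The last rule of $R(G)$ lowers the weight because $(m+n)^2>m^2+n^2$. Each other rule lowers it because it rewrites a nonconstant term to a proper subterm or to $1$.
\end{proof}

\begin{lem}\label{lem:completion}
Each term $t$ has a unique $R$-normal form $t\nf$. Moreover, $s\nf=t\nf$ for every equation $s\approx t$ of every state $S_j$.
\end{lem}
\begin{proof}
Call $s\approx t$ \emph{bounded} if there is an $R$-conversion between $s$ and $t$ each of whose terms is $\leq s$ or $\leq t$. Trivial equations and those in $S_\infty(E)$ are bounded. Putting one conversion in the context $K$ and appending another shows:
\begin{itemize}
\item[$(*)$] if $l\succ r$, and $l\approx r$ and $K[r]\approx t$ are bounded, then $K[l]\approx t$ is bounded.
\end{itemize}
Choose a state $S_n$ after which no step is upward. An equation of $\bigcup_{j\geq n}S_j$ that is neither trivial nor in $S_\infty(E)$ is replaced at some step after $S_n$. So it has the form $K[l]\approx t$, with $l\approx r$ and $K[r]\approx t$ in the same union. By~\eqref{eq:down} and Lemma~\ref{lem:order}, both $\{l,r\}$ and $\{K[r],t\}$ are below $\{K[l],t\}$ in the multiset extension of $>$. By induction and $(*)$, all equations of the union are bounded. Again by $(*)$, boundedness passes from $S_{j+1}$ to $S_j$. Hence the equations of all states are bounded.

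It remains to check the hypothesis of Lemma~\ref{lem:newman} for a peak $t_1\leftarrow_R t\to_R t_2$. If the two redexes share no leaf, the steps commute. Otherwise, since redexes are flat, either they are properly overlapping blocks of arguments of one associative symbol, or one lies inside the other. Write $t=K[m]$, $t_1=K[m_1]$ and $t_2=K[m_2]$, where $m$ is the union of the redexes. In the first case DEDUCE yields $m_1\approx m_2$ from the two rules. In the second case SIMPLIFY or COLLAPSE does so, unless $m_1=m_2$; if the redexes coincide, replace the equation with the larger right-hand side. By fairness, $m_1\approx m_2$ is trivial or lies in some state, so it is bounded. In the context $K$, its conversion connects $t_1$ and $t_2$ below $t$.
\end{proof}

Uniqueness of normal forms gives
\begin{equation}\label{eq:nf}
K[t\nf]\nf=K[t]\nf .
\end{equation}
Constants rewrite only to constants, and $1$ is irreducible. By~\eqref{eq:seed} and Lemma~\ref{lem:completion}, the terms $i(c)$, $f(c1)$ and $f(1c)$ therefore have constants as $R$-normal forms. In particular,
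\begin{equation}\label{eq:red}
i(c),\ f(c1)\text{ and }f(1c)\text{ are $R$-reducible for every }c\in C.
\end{equation}

\subsection{The Irreducible Terms as a Model of the Group Axioms}

\begin{defi}
Let $N$ be the set of $P$-irreducible terms. Let $Y$ be the set of nonconstant terms in $N$ whose head is neither $f$ nor $i$. Let $H$ be the set of $R$-irreducible terms built from $f$ and constants, with the product $a\cdot b:=f(a,b)\nf$.
\end{defi}

\begin{lem}\label{lem:group}
$H$ is a group with unit $1$, in which $\bar c\nf$ is the inverse of $c\nf$ for each $c\in C$.
\end{lem}
\begin{proof}
The terms built from $f$ and constants are closed under $R$-steps. By~\eqref{eq:nf}, the map $u\mapsto f(u)\nf$ from $C^+$ onto $H$ preserves products. So $H$ is a semigroup generated by the terms $c\nf$. By~\eqref{eq:seed} and Lemma~\ref{lem:completion}, $1$ is a unit for these generators, and they have the stated inverses.
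\end{proof}

Apply Lemma~\ref{lem:free} to this $H$ and $Y$, taking the term $i(y)$ as the letter $y^{-1}$.

\begin{lem}\label{lem:words}
The map sending $\lambda$ to $1$ and each nonempty string $u$ to $f(u)$ is a bijection from the reduced strings onto $N$.
\end{lem}
\begin{proof}
A term $i(y)$ is in $N$ iff $y\in Y$. Indeed, $y$ must be in $N$; it cannot be a constant, by~\eqref{eq:red}, or be headed by $f$ or $i$, by $R(G)$; and otherwise no rule applies at the root.

Write a term $t\neq1$ as $f(z_1\cdots z_n)$, where $n\geq1$ and no $z_k$ is headed by $f$. By the preceding paragraph and the shape of the rules headed by $f$, we have $t\in N$ iff
\begin{enumerate}
\item[(a)] each $z_k$ is a constant other than $1$, or is $y$ or $i(y)$ with $y\in Y$;
\item[(b)] no two adjacent $z_k$ are $y$ and $i(y)$, in either order; and
\item[(c)] $f(v)$ is $R$-irreducible for each maximal block $v$ of constants among the $z_k$.
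\end{enumerate}
By~\eqref{eq:red}, the constant $1$ occurs in no element of $H\setminus\{1\}$. So (a)--(c) say exactly that reading each maximal block $v$ as the single letter $f(v)$ gives a reduced string. This reading is the inverse of the stated map.
\end{proof}

Transport the group structure of Lemma~\ref{lem:free} to $N$. Make $N$ an algebra by interpreting $f$ as the product, $i$ as the inverse, each constant $c$ as $c\nf$, and each other symbol $h$, associative or not, as
\[
(t_1,\dots,t_n)\longmapsto h(t_1,\dots,t_n)\nf .
\]
This value lies in $N$. Indeed, after associative flattening the arguments of $h$ are in $N$, so $R$-steps can only change its constant arguments or turn the whole term into a constant. Neither creates a redex of $R(G)$. If $h\in\Sigma_A$, its interpretation is associative by~\eqref{eq:nf}. Hence $N$ is a model of $G$. Let $\val t$ be the value of a term $t$ in $N$.

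\begin{lem}\label{lem:model}
The algebra $N$ satisfies every state $S_j$, and $\val t=t$ for all $t\in N$.
\end{lem}
\begin{proof}
Every flat term $s$ has the value $s\nf$. For $s=i(c)$ the value is $(c\nf)^{-1}=\bar c\nf=i(c)\nf$. For the other flat terms this follows from~\eqref{eq:nf}, since $H$ is a subgroup of $N$. Lemma~\ref{lem:completion} now gives the first claim.

The second claim is proved by induction on the size of $t$. If $t\in H$, then $t$ is flat, so $\val t=t\nf=t$. If $t\in Y$, its arguments are their own values, so again $\val t=t\nf=t$. Otherwise each letter of the reduced string of $t$ lies in $H$, or is $y$ or $i(y)$ for a proper subterm $y\in Y$ of $t$. Each letter is thus its own value, and $\val t$ is the product of the letters, which is $t$.
\end{proof}

\begin{thm}\label{thm:main}
Let $E$ be a finite set of equations over $T(\Sigma,C_0)$, and consider a fair derivation from $S(E)$, finite or infinite, with finitely many upward steps. Then:
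\begin{enumerate}
\item[(i)] $S_\infty^\succ(E)\cup gr(R(G))$ is convergent modulo $A$ on $T(\Sigma,C)$.
\item[(ii)] For $s,t\in T(\Sigma,C_0)$, we have $s\approx t\in CC^G(E)$ iff $s$ and $t$ have the same normal form in this system.
\end{enumerate}
\end{thm}
\begin{proof}
The system $P$ terminates by Lemma~\ref{lem:order}. Its steps preserve values in $N$, since $N$ satisfies $G$ and all states. If $t'$ is any $P$-normal form of $t$, then $t'=\val{t'}=\val t$ by Lemma~\ref{lem:model}. So normal forms are unique, which proves~(i).

If $s\approx t\in CC^G(E)$, then $\val s=\val t$ by Lemmas~\ref{lem:conservative} and~\ref{lem:model}, and these values are the normal forms. Conversely, every rule of $P$ follows from $S(E)\cup G$. So if $s$ and $t$ have the same normal form, then $s\approx t\in CC^G(E)$ by Lemma~\ref{lem:conservative}.
\end{proof}

\begin{cor}\label{cor:decide}
If such a derivation has a finite limit $S_\infty(E)$, then membership in $CC^G(E)$ is decidable.
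\end{cor}
\begin{proof}
A term has finitely many subterms and blocks of arguments, and these can be matched against the finitely many rules of $R\cup R(G)$. So normal forms are computable.
\end{proof}

\section{Derivations with Infinitely Many Upward Steps}\label{sec:upward}
Theorems~3.21 and~3.22 of~\cite{Kim25} are parts (i) and (ii) of Theorem~\ref{thm:main}, stated without mention of upward steps. The treatment of COLLAPSE in~\cite[Lemma~3.15]{Kim25} uses that $K[l]$ is larger than $l$, which fails for empty $K$. The following example shows that the statements themselves need a restriction. It plays no part in the proof above.

\begin{prop}
There are a finite set $E$ and a fair derivation from $S(E)$, with infinitely many upward steps, for which both conclusions of Theorem~\ref{thm:main} fail.
\end{prop}
\begin{proof}
Let $\Sigma=\{f,i\}$ and $C_0=\{1,a,b,c,d,p,q\}$ with $a\succ b\succ c$, and let $E$ consist of
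\[
f(pp)\approx q,\quad f(pq)\approx a,\quad f(pq)\approx b,\quad a\approx c,\quad i(a)\approx d,\quad i(b)\approx d,\quad i(c)\approx d.
\]
Phase~I changes nothing, and the new constants of Phase~II are $\bar p$ and $\bar q$. Every state holds in the additive group $\mathbb Z$, where the unit is $0$ and
\[
p=1,\quad q=2,\quad a=b=c=3,\quad \bar p=-1,\quad \bar q=-2,\quad d=-3 .
\]
So an equation between distinct constants can involve only $a$, $b$ and $c$.

Let $\{U,V\}=\{f(pq),f(qp)\}$. From a state containing $f(pp)\approx q$, $U\approx a$, $U\approx b$ and $a\approx c$, perform the following \emph{round}.
\begin{enumerate}
\item DEDUCE $U\approx V$ from $f(pp)\approx q$ and itself, and SIMPLIFY it to $V\approx a$ using $U\approx a$. Obtain $V\approx b$ in the same way.
\item SIMPLIFY $U\approx a$ to $a\approx b$ using $U\approx b$.
\item COLLAPSE $a\approx c$ to $b\approx c$ using $a\approx b$. This step is upward.
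\item Using $b\approx c$, COMPOSE $a\approx b$ to $a\approx c$, and $U\approx b$ to $U\approx c$.
\end{enumerate}
Repeat this forever, exchanging $U$ and $V$ each time. Call the six equations $U\approx a$, $U\approx b$, $V\approx a$, $V\approx b$, $a\approx b$ and $a\approx c$ \emph{transient}; each is removed infinitely often. Between two rounds, list the finitely many enabled inferences without a transient premise, and carry out each one that is still enabled when its turn comes.

These extra inferences remove no transient equation. Nor do they remove $f(pp)\approx q$, $i(a)\approx d$ or $i(c)\approx d$: by the values in $\mathbb Z$, the only equations that could be used to replace one of these are $a\approx b$ and $a\approx c$. So every round can be performed. An inference that stays enabled has no transient premise, and it is carried out after every sufficiently late round. Hence the derivation is fair.

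In the limit, neither $a$ nor $c$ is a left-hand side. They are distinct normal forms although $a\approx c\in E$, so (ii) fails. The conversion
\[
a\leftarrow i(i(a))\to i(d)\leftarrow i(i(c))\to c
\]
shows that (i) fails as well.
\end{proof}

\section{Conclusion}
This paper has proved the convergence and correctness of Kim's rewrite system for all fair derivations with finitely many upward steps, and has shown that this proviso cannot be dropped. The procedure and the theorem are due to Kim~\cite{Kim25}. The simplification comes from recognizing the irreducible terms as a free product, so that the rules of $R(G)$ need only be known to decrease a weight and to hold in groups.

The tools are established ones. Proving uniqueness of normal forms by putting a structure on them goes back to van der Waerden's treatment of free products~\cite{vdW48}, and it is also the idea behind normalization by evaluation~\cite{BS91}. The rewriting proof of Lemma~\ref{lem:free} is standard; see~\cite{DDM10} for amalgamated products. Interpreting the inverse by squaring, as in Lemma~\ref{lem:order}, is a familiar device in polynomial termination proofs (cf.~\cite{HO80}).

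In~\cite{HMSW19}, Hirokawa, Middeldorp, Sternagel and Winkler proved ordinary completion correct without proof orderings, and Lemma~\ref{lem:completion} follows their approach in the ground associative setting. Conversions bounded by their endpoints were used for string completion by Epstein and Sanders~\cite{ES00}. It is also known for ordinary completion that an unrestricted collapse rule is harmless in finite runs but not in infinite ones; see the example of Baader and Nipkow discussed in~\cite[Section~6]{HMSW19}. Section~\ref{sec:upward} shows that this already happens with flat ground equations.

The variants for semigroups, monoids and several sets of group axioms in~\cite[Section~4]{Kim25}, and the question of when completion terminates, have not been treated here.

\begin{thebibliography}{HMSW19}

\bibitem[BN98]{BN98}
Franz Baader and Tobias Nipkow.
\newblock {\em Term Rewriting and All That}.
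\newblock Cambridge University Press, 1998.

\bibitem[BS91]{BS91}
Ulrich Berger and Helmut Schwichtenberg.
\newblock An inverse of the evaluation functional for typed $\lambda$-calculus.
\newblock In {\em Proc.\ LICS 1991}, pages 203--211. IEEE, 1991.

\bibitem[BTV03]{BTV03}
Leo Bachmair, Ashish Tiwari, and Laurent Vigneron.
\newblock Abstract congruence closure.
\newblock {\em J. Autom. Reason.}, 31(2):129--168, 2003.

\bibitem[DDM10]{DDM10}
Volker Diekert, Andrew~J. Duncan, and Alexei Miasnikov.
\newblock Geodesic rewriting systems and pregroups.
\newblock In {\em Combinatorial and Geometric Group Theory}. Birkh\"auser, 2010. arXiv:0906.2223.

\bibitem[DST80]{DST80}
Peter~J. Downey, Ravi Sethi, and Robert~E. Tarjan.
\newblock Variations on the common subexpression problem.
\newblock {\em J. ACM}, 27(4):758--771, 1980.

\bibitem[ES00]{ES00}
D.~B.~A. Epstein and P.~J. Sanders.
\newblock Knuth--Bendix for groups with infinitely many rules.
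\newblock arXiv:math/0001035, 2000.

\bibitem[HMSW19]{HMSW19}
Nao Hirokawa, Aart Middeldorp, Christian Sternagel, and Sarah Winkler.
\newblock Abstract completion, formalized.
\newblock {\em Log. Methods Comput. Sci.}, 15(3), 2019. arXiv:1802.08437.

\bibitem[HO80]{HO80}
G\'erard Huet and Derek~C. Oppen.
\newblock Equations and rewrite rules: a survey.
\newblock In {\em Formal Language Theory: Perspectives and Open Problems}, pages 349--405. Academic Press, 1980.

\bibitem[Kap97]{Kap97}
Deepak Kapur.
\newblock Shostak's congruence closure as completion.
\newblock In {\em Proc.\ RTA 1997}, LNCS 1232, pages 23--37. Springer, 1997.

\bibitem[Kap23]{Kap23}
Deepak Kapur.
\newblock Modularity and combination of associative commutative congruence closure algorithms enriched with semantic properties.
\newblock {\em Log. Methods Comput. Sci.}, 19(1:19), 2023.

\bibitem[Kim25]{Kim25}
Dohan Kim.
\newblock Congruence closure modulo groups.
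\newblock {\em Log. Methods Comput. Sci.}, 21(1:20), 2025. arXiv:2310.05014.

\bibitem[LS77]{LS77}
Roger~C. Lyndon and Paul~E. Schupp.
\newblock {\em Combinatorial Group Theory}.
\newblock Springer, 1977.

\bibitem[NO80]{NO80}
Greg Nelson and Derek~C. Oppen.
\newblock Fast decision procedures based on congruence closure.
\newblock {\em J. ACM}, 27(2):356--364, 1980.

\bibitem[vdW48]{vdW48}
B.~L. van~der Waerden.
\newblock Free products of groups.
\newblock {\em Amer. J. Math.}, 70:527--528, 1948.

\bibitem[WB86]{WB86}
Franz Winkler and Bruno Buchberger.
\newblock A criterion for eliminating unnecessary reductions in the Knuth--Bendix algorithm.
\newblock In {\em Algebra, Combinatorics and Logic in Computer Science}, Colloq. Math. Soc. J\'anos Bolyai 42, pages 849--869. North-Holland, 1986.

\end{thebibliography}
\end{document}
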